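# Lossless Bidirectional GANs: Sharp Latent Dimensions under a Gradient Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirectional GAN has zero loss when its encoder carries the data distribution to the reference distribution and its generator undoes the encoder almost surely. We ask when this can happen if the data fill an open subset of $\mathbb R^d$, the latent dimension is $k<d$, and the gradient of the encoder has a finite $p$-th moment. For uniform and Gaussian references, and data given by a bi-Lipschitz normalizing flow, a zero-loss pair exists if and only if $p<k$. For the uniform reference, a zero-loss pair with a continuous generator exists if and only if $p<\lceil k/2\rceil$. Neither threshold depends on $d$, and neither does our bound on the encoder's energy. Under the usual squared Jacobian penalty, three latent variables are therefore necessary and sufficient, and five if the generator is to be continuous. The same thresholds decide when ReLU generators can converge while the loss tends to zero and the penalty stays bounded.

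## 1 Introduction

Bidirectional GANs (Donahue et al., 2017; Dumoulin et al., 2017) fit a generator $g:\mathbb R^k\to\mathbb R^d$ and an encoder $e:\mathbb R^d\to\mathbb R^k$ by matching the law of $(g(Z),Z)$ with that of $(X,e(X))$. Here $X$ is a data point and $Z$ is a reference variable. When the two laws agree, $g$ and $e$ are inverse to each other almost everywhere.

Liu, Yang, Huang, Jiao and Wang (2021) study this method under an unusual pair of hypotheses: the data have a density on $\mathbb R^d$, and yet $k$ is much smaller than $d$. They construct ReLU networks that are mutually inverse on the two samples, and they bound the Dudley distance between the joint laws. The population problem behind their estimator thus asks for lossless compression of $d$ real coordinates into $k$. What can its solutions look like?

Known results leave three gaps.

(a) Measure-preserving space-filling curves give solutions, but their inverses jump across hypersurfaces. A gradient penalty on the encoder, such as that of Rifai et al. (2011), excludes them.

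(b) The lossless coding theorems with regular encoders reviewed in Section 5 require $k$ to be at least the dimension of the data.

(c) A bound on the loss does not say whether the fitted networks can converge, or whether their gradients must blow up.

### 1.1 Contributions

We find the exact integrability that the gradient of a zero-loss encoder can have. To our knowledge, this question has not been considered before.

1. A zero-loss pair with $\mathbb E|De(X)|^p<\infty$ exists exactly when $p<k$. The encoder can be Hölder continuous of every order below one, and uniformly close to the lossy encoder that discards $d-k$ coordinates of a normalizing flow.
2. If the generator must be continuous on the latent cube, the condition becomes $p<\lceil k/2\rceil$.
3. In both cases the energy bound is free of $d$, the code has exactly the prescribed distribution, and the endpoint exponent is settled.

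**Notation.** Throughout, $1\le k<d$ and $1\le p<\infty$. We write $I=[0,1]$, $U=(0,1)^k$ and $\mathbb T=\mathbb R/\mathbb Z$. Bars denote the Euclidean norm or Lebesgue measure. For a random matrix $A$ with rows $A_i$, put $\|A\|_p^p=\sum_i\mathbb E|A_i|^p$. Unless stated otherwise, $C$ depends only on $k$ and $p$.

## 2 Exact bidirectional learning

### 2.1 Exact solutions

Let $X\sim\mu$ on $\mathbb R^d$ and $Z\sim\nu$ on $\mathbb R^k$. For Borel maps $g,e$, the loss is
$$\mathcal L(g,e)=d_{BL}\big((g,\mathrm{id})_\#\nu,\ (\mathrm{id},e)_\#\mu\big),$$
where the Dudley distance $d_{BL}$ metrizes weak convergence. We call $(g,e)$ an *exact solution* if $\mathcal L(g,e)=0$. Equivalently,
$$e(X)\sim\nu\qquad\text{and}\qquad g(e(X))=X\ \text{ almost surely}.$$

### 2.2 Assumptions

**Assumption 1 (Reference).** We have $\nu=\gamma^{\otimes k}$, where $\gamma$ is either uniform on $(0,1)$ or standard Gaussian.

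**Assumption 2 (Data).** There are an open set $\Omega$ with $\mu(\Omega)=1$ and a bi-Lipschitz map $T$ from $\Omega$ onto $(0,1)^d$, respectively $\mathbb R^d$, such that $T_\#\mu=\gamma^{\otimes d}$.

Assumption 2 covers all nondegenerate Gaussians. By the triangular transform of Rosenblatt (1952), it also covers all positive $C^1$ densities on a closed cube. It implies that $\mu$ has a density that is locally bounded above and below on $\Omega$. Our impossibility results use only this consequence.

### 2.3 Encoder classes

Define
$$\mathcal E_p=\{e\in W^{1,p}_{\rm loc}(\Omega;\mathbb R^k):\ \|De(X)\|_p<\infty\}.$$
Derivatives are distributional, so jumps across hypersurfaces are excluded. The quantity $\|De\|_2^2$ is the squared Frobenius penalty of contractive autoencoders.

## 3 Sharp thresholds

We begin with no restriction on the generator.

**Theorem 3.1.** *Under Assumptions 1 and 2, an exact solution with $e\in\mathcal E_p$ exists if and only if $p<k$. In that case, for every $\varepsilon>0$, the encoder can be chosen locally Hölder of every order below one, with*
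$$\|e-(T_1,\dots,T_k)\|_\infty<\varepsilon,\qquad \|De\|_p\le C\operatorname{Lip}(T).$$

Continuity of the generator roughly doubles the number of latent variables needed.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $\gamma$ uniform. An exact solution with $e\in\mathcal E_p$ and $g$ continuous on $[0,1]^k$ exists if and only if $p<\lceil k/2\rceil$. In that case one can have $\|De\|_p\le C\operatorname{Lip}(T)$.*

The two conditions read $k\ge\lfloor p\rfloor+1$ and $k\ge2\lfloor p\rfloor+1$. The encoder in Theorem 3.2 cannot also be continuous, since $\Omega$ does not embed in $\mathbb R^k$.

Finally we return to networks. Call a sequence of pairs of ReLU networks $(g_n,e_n)$, of any sizes, *$p$-stable* if $\mathcal L(g_n,e_n)\to0$ and $\sup_n\|De_n\|_p<\infty$.

**Theorem 3.3.** *Let $p>1$ and let Assumptions 1 and 2 hold.*

1. *A $p$-stable sequence whose generators converge in $\nu$-probability exists if and only if $p<k$.*
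2. *For uniform $\gamma$, a $p$-stable sequence whose generators converge uniformly on $[0,1]^k$ exists if and only if $p<\lceil k/2\rceil$.*

## 4 Obstructions and constructions

This section proves necessity in Theorems 3.1 and 3.2 and states the two propositions behind sufficiency. The remaining proofs are in the appendix.

### 4.1 Two obstructions

**Proposition 4.1.** *Let $B\subset\mathbb R^d$ be a ball and $e\in W^{1,k}(B;\mathbb R^k)$. No Borel map $g$ satisfies $g(e(x))=x$ almost everywhere.*

*Proof.* Suppose that $g$ exists, and let $m$ be the essential maximum of $\operatorname{rank}De$. Since $e$ is not constant, $1\le m\le k<d$. After relabelling, $\det\partial(e_1,\dots,e_m)/\partial(x_1,\dots,x_m)\ne0$ on a set of positive measure. Define an integrable vector field $b$ by
$$b\cdot\nabla f=\det\frac{\partial(e_1,\dots,e_m,f)}{\partial(x_1,\dots,x_{m+1})}.$$
It is nonzero on that set.

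Let $e^n$ be mollifications of $e$. The corresponding fields $b^n$ are divergence free. Hence, for $\varphi\in C_c^\infty(\mathbb R^k)$ and $\psi\in C_c^\infty(B)$,
$$\int\varphi(e^n)\,b^n\cdot\nabla\psi=-\sum_{j=m+1}^k\int\psi\,\partial_j\varphi(e^n)\,b^n\cdot\nabla e^n_j .$$
If $m=k$, the sum is empty. Otherwise each $b^n\cdot\nabla e_j^n$ converges in $L^1_{\rm loc}$ to a minor of $De$ of order $m+1\le k$, which vanishes. Thus $\int\varphi(e)\,b\cdot\nabla\psi=0$ for all $\varphi$.

This says that $e$ pushes the signed measure $(b\cdot\nabla\psi)\,dx$ to zero. Pushing forward by $g$ shows that the measure itself is zero. As $\psi$ is arbitrary, $b=0$ almost everywhere, a contradiction. ∎

The second obstruction uses the van Kampen–Flores theorem (Matoušek, 2003, Theorem 5.1.1): *every continuous map from the $r$-skeleton of the $(2r+2)$-simplex to $\mathbb R^{2r}$ identifies two points of disjoint faces.*

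**Proposition 4.2.** *Let $r=\lceil k/2\rceil$ and $e\in W^{1,r}(B;\mathbb R^k)$. No uniformly continuous $g:\mathbb R^k\to\mathbb R^d$ satisfies $g(e(x))=x$ almost everywhere.*

*Proof.* Let $P$ be the $r$-skeleton of the $(k+2)$-simplex. Every continuous map $P\to\mathbb R^k$ identifies two points of disjoint faces. For even $k$ this is the theorem just quoted. For odd $k$, add a vertex, send it to $(0,1)\in\mathbb R^k\times\mathbb R$, and extend the map conically. One of the two faces given by the theorem avoids the new vertex. Their common image therefore has height zero, and both points lie in $P$.

Realize $P$ inside $B$ using the vertices and the barycenter of a $(k+1)$-simplex. Let $3\alpha$ be the least distance between disjoint faces. Suppose that $g$ exists, and choose $\delta$ so that $|z-z'|\le\delta$ implies $|g(z)-g(z')|<\alpha$.

Let $e_\epsilon(x)$ be the mean of $e$ on $B(x,\epsilon)$. Call $x$ *bad* if the mean of $|e-e_\epsilon(x)|$ on this ball exceeds $\delta$. By Poincaré's inequality, a bad point satisfies $\int_{B(x,\epsilon)}|De|^r\ge c\,\epsilon^{d-r}$, with $c>0$ independent of $\epsilon$.

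A maximal disjoint family of such balls has $O(\epsilon^{r-d})$ members, so its total volume is $O(\epsilon^r)$. Absolute continuity of the integral then improves the count to $o(\epsilon^{r-d})$. The doubled balls cover the bad set. The translations $a$ for which $P+a$ meets a given doubled ball have measure $O(\epsilon^{d-r})$. For small $\epsilon<\alpha/2$, some translate $P+a$ therefore contains no bad point.

For each $x\in P+a$ there is $x'\in B(x,\epsilon)$ with $g(e(x'))=x'$ and $|e(x')-e_\epsilon(x)|\le\delta$. Hence $|g(e_\epsilon(x))-x|<\alpha+\epsilon$. So the continuous map $e_\epsilon$ identifies no two points of disjoint faces, a contradiction. ∎

A continuous map on $[0,1]^k$ has a uniformly continuous extension to $\mathbb R^k$. Necessity in both theorems follows.

### 4.2 States and moves

For the constructions we may take $\mu=\gamma^{\otimes d}$ and compose with $T$ at the end. Let $Q$ be the quantile function of $\gamma$, applied coordinatewise. Note that $Q'\ge1$.

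A *state* is a map $S=(u,w):\Omega\to U\times I^{d-k}$ in $W^{1,p}_{\rm loc}$ such that

- $S(X)$ is uniformly distributed;
- the encoder $e=Q(u)$ belongs to $\mathcal E_p$;
- $\mathbb 1_{\{u\in K\}}|Dw|\in L^p(\mu)$ for every compact $K\subset U$.

We call $u$ the *code* and the coordinates of $w$ the *labels*. The labels hold the information that the code still lacks.

A *move* on a label $v$ replaces $(u,v)$ by $(u',v')=\Phi(u,v)$, keeps the other labels, and produces a new state $S'$. The map $\Phi$ must preserve Lebesgue measure on $U\times I$ and equal the identity outside $K\times I$ for some compact $K\subset U$. It must also satisfy $\Psi\circ\Phi=\mathrm{id}$ almost everywhere for some continuous $\Psi$. A move is *smooth* if $\Phi$ is a diffeomorphism. Moves on one label can be composed.

The cost of a move will be governed by the *defect*
$$\Delta(S)=\inf_\kappa\mathbb E|\nabla e_{\kappa(u)}|^p,$$
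where $\kappa:U\to\{1,\dots,k\}$ is Borel and $\nabla e_{\kappa(u)}$ denotes row $\kappa(u)$ of $De$. A small defect means that at each value of the code, one latent coordinate is almost unused.

### 4.3 Transferring a label to the code

**Proposition 4.3.** *Let $p<k$. For every state, label $v$, $\eta\in(0,1/2]$ and $\delta>0$, there are a smooth move and a continuous $G:\overline U\to I$ such that $\|e'-e\|_\infty<\delta$, $\Delta(S')<\delta$, and*
$$\|De'-De\|_p^p\le C\big(\eta\|De\|_p^p+\eta^{-p}\Delta(S)\big),\qquad \mathbb P(|v-G(u')|>\delta)\le C\eta .$$
*If $S$ and $e$ are Lipschitz, so are $S'$ and $e'$, and $e'-e$ can be made arbitrarily small in any given Hölder norm of order below one.*

The proof writes the label into the unused coordinate, which fails on a small set. Each repair step shrinks that set by a factor of order $L$ and stretches one row of $De$ by at most $L$. Using the $k$ rows in turn multiplies the energy of the set by about $L^{p-k}$. This is the source of the first threshold.

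A continuous generator allows no exceptional set of positive measure. Say that $u$ *resolves* a function $f$ on $\Omega$ *within $\delta$ on* a compact set $K\subset\overline U$ if there is $\epsilon>0$ such that, for every $z\in K$, the essential range of $f$ on $\{|u-z|<\epsilon\}$ has diameter at most $\delta$.

**Proposition 4.4.** *Let $\gamma$ be uniform, so that $e=u$, and let $p<\lceil k/2\rceil$. Given $M,\varepsilon>0$, there is $\Delta_0>0$ with the following property. Suppose that $\|Du\|_p\le M$ and $\Delta(S)<\Delta_0$. For every label $v$, compact $K\subset U$ and $\delta>0$, there is a move such that $u'$ resolves $v$ within $\delta$ on $K$ and*
$$\|u'-u\|_\infty<\delta,\qquad\Delta(S')<\delta,\qquad\|Du'-Du\|_p<\varepsilon .$$

Here the label is exchanged with the median of the $k$ coordinates inside the cells of a fine grid. The exchange is singular on two sets of codimension at least $\lceil k/2\rceil$. This is the source of the second threshold.

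## 5 Related work

Donahue et al. (2017) showed that an optimal generator and encoder invert each other almost everywhere. Liu et al. (2021) treat unequal dimensions through samples, without constraining gradients. Kvalheim and Sontag (2024) construct autoencoders that are accurate off a set of small positive measure when the latent dimension is at least that of the data. For smaller latent dimension they give negative results (Kvalheim and Sontag, 2025).

In analog compression, linear encoders and Lipschitz decoders cannot compress absolutely continuous sources (Wu and Verdú, 2010). The almost surely injective projections of Barański, Gutman and Śpiewak (2023) need data of dimension below $k$. Theorems 3.1 and 3.2 show that for Sobolev encoders the dimension of the data drops out.

Continuous dimension-lowering maps that are one-to-one over the image of a dense set were built by Bestvina and Walsh (1984). Surjections between cubes with the optimal Hölder exponent are due to Badger and Palmer (2026) and Shchepin (2026). These results do not provide a Sobolev encoder.

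The closest analytic result to Theorem 3.1 is that of Faraco, Mora-Corral and Oliva (2018). They use staircase laminates to build homeomorphisms between domains of equal dimension whose derivatives have rank below $m$ and lie in $L^p$ for all $p<m$. Our row-by-row repair follows the idea of such laminates. The additional difficulty is that different parts of the data must be sent to disjoint parts of a lower-dimensional space while filling it with exactly the prescribed density. Taking limits of rapidly oscillating measure-preserving diffeomorphisms is an idea of Anosov and Katok (1970).

Exponents near half the dimension arise from linking arguments for Sobolev homeomorphisms (Hencl and Malý, 2010; Bouchala, Hencl and Zhu, 2024). Proposition 4.2 is in that spirit, and it reaches the endpoint by averaging as in Brezis and Nirenberg (1995). Our median exchange is a measure-preserving relative of the skeleton projections of Federer and Fleming (1960). It was also suggested by the dimension-raising maps with connected fibers of Keldysh (1957); see Ferry (1994) for related maps.

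## 6 Conclusion

For full-dimensional data, the number of latent variables needed for zero loss is set by the exponent of the gradient penalty. It is $\lfloor p\rfloor+1$ in general, and $2\lfloor p\rfloor+1$ with a continuous generator on the latent cube, as long as these numbers are below $d$. In particular, a narrow bottleneck together with a finite contractive penalty does not force an encoder to discard information.

These are existence results at the population level. They give no network sizes and no guarantee about training. The generators are necessarily rough: a volume count excludes Hölder exponents above $k/d$. The best Hölder exponent compatible with $e\in\mathcal E_p$ remains open.

# Appendix

Sections B and C complete the proof of Theorem 3.1, and Sections D and E that of Theorem 3.2. Section F proves Theorem 3.3.

## A Preliminaries

We use three elementary facts. The first follows from Lusin's theorem, and the others from the definition of resolving.

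**(F1)** Suppose that the laws of $Y_n$ and $Y_n'$ converge in total variation to the same law, and that $Y_n-Y_n'\to0$ in probability. Then $f(Y_n)-f(Y'_n)\to0$ in probability for every Borel $f$.

**(F2)** If $u$ resolves $f$ within $\delta$ on $K$, so does every code sufficiently close to $u$ in $L^\infty$.

**(F3)** Let $f=\psi(u,f_1,\dots,f_m)$ with $\psi$ uniformly continuous. If $u'$ is close enough to $u$ in $L^\infty$ and resolves each $f_j$ finely enough on $K$, then it resolves $f$ within $\delta$ on $K$.

## B Proof of Proposition 4.3

### B.1 Writing a signal into the code

A *kernel* is a Borel function $\rho(t,z,v)$ on $\mathbb T\times U\times I$, bounded below by a positive constant, with $\int\rho\,dt=\int\rho\,dv=1$ almost everywhere. The next lemma lets the code carry a signal $t$ with likelihood $\rho$. The price is that one row of $De$ is divided by $\rho$.

**Lemma B.1.** *Fix a state, a label $v$, a kernel $\rho$ and a Borel map $\iota:U\to\{1,\dots,k\}$. Let the phase $s$ be uniform on $\mathbb T$ and independent of $X$. There are smooth moves $(u,v)\mapsto(u^n,v^n)$ depending on $s$, and Borel functions $t^n\in\mathbb T$ of $(s,u^n)$, such that the following hold as $n\to\infty$.*

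(a) *$\|e^n-e\|_\infty\to0$ uniformly in $s$. If $S$ and $e$ are Lipschitz, the $e^n$ are uniformly Lipschitz.*

(b) *The laws of $(t^n,X)$ and $(t^n,u^n,v)$ converge in total variation to $\rho(t,u(x),v(x))\,dt\,\mu(dx)$ and $\rho\,dt\,dz\,dv$.*

(c) *$De^n-A^n\to0$ in $L^p(ds\otimes\mu)$, where $A^n$ is $De$ with row $\iota(u)$ divided by $\rho(t^n,u,v)$.*

(d) *The conditional density $q^n$ of $v$ given $(s,u^n)$ satisfies $\mathbb E\int_I|q^n-\rho(t^n,u^n,\cdot)|\to0$.*

*Proof.* First suppose that $\rho$ is smooth, that $\rho=1$ for $z$ outside disjoint compact sets $K_1,\dots,K_k\subset U$, and that $\iota=i$ on $K_i$. The function
$$H(t,z,v)=\int_0^t(\rho(t_1,z,v)-1)\,dt_1$$
is periodic in $t$ and has mean zero in $v$. Put $t=nz_{\iota(z)}+s$. Let $\Phi_1$ add $n^{-1}H(t,z,v)$ to the coordinate $z_{\iota(z)}$ of $(z,v)$. Its Jacobian is
$$q=\rho(t,z,v)+n^{-1}\partial_{z_{\iota(z)}}H(t,z,v),\qquad\text{and}\qquad\int_Iq\,dv=1 .$$
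For large $n$ we have $q>0$. Each of the $k$ disjointly supported pieces of $\Phi_1$ is then increasing along its coordinate lines, so $\Phi_1$ is a diffeomorphism preserving each $K_i\times I$. The diffeomorphism $\Phi_2(z,v)=(z,\int_0^vq)$ has the same Jacobian. Hence $\Phi=\Phi_2\circ\Phi_1^{-1}$ preserves measure.

Use this $\Phi$, and set $t^n=nu^n_{\iota(u^n)}+s$. Given $s$, the pair $(u^n,v)$ has density $q$. This proves (d) and the second part of (b).

On $\{u\in K_i\}$ only coordinate $i$ of the code changes, and
$$u_i=u_i^n+n^{-1}H(t^n,u^n,v).\tag{B.1}$$
Differentiating in $x$ gives $\nabla u_i=q\nabla u_i^n+O(n^{-1})(|Du|+|\nabla v|)$. Since $Q'$ is positive and uniformly continuous on compact sets, the result is a state, and (a) and (c) follow.

For fixed $X$, equation (B.1) determines $u^n$ as a function of $t^n$, with derivative $O(n^{-1})$. So $s=t^n+H(t^n,u^n,v)-nu_i$ is a circle diffeomorphism of $t^n$ with derivative $\rho(t^n,u,v)+O(n^{-1})$. This proves the first part of (b).

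For general $(\rho,\iota)$, extend $\rho$ periodically and mollify it to get $\tilde\rho$. Take $1+\chi(z)(\tilde\rho-1)$, where $\chi$ is a sum of $k$ disjointly supported cutoffs approximating the indicators of $\{\iota=i\}$. This preserves the lower bound and both marginal conditions. We obtain pairs of the special form whose kernels converge to $\rho$ in $L^1$ and whose index maps converge to $\iota$ in measure.

Take a diagonal sequence. Properties (a), (b) and (d) pass to it. So does (c), because the two versions of $A^n$ differ by at most $|De|$ times a bounded factor, which tends to zero in probability by (b). ∎

### B.2 One repair step

A *marking* consists of a Borel set $B\subset U\times I$ and a Borel map $\kappa:U\to\{1,\dots,k\}$. A data point is *marked* if $(u,v)\in B$. Let $\theta(z)$ be the measure of the section $B_z$, and put
$$V=\mathbb 1_B(u,v)+\theta(u),\qquad W_j=\mathbb E\,V|\nabla e_j|^p,\qquad R=\mathbb E\,\mathbb 1_{B^c}(u,v)|\nabla e_{\kappa(u)}|^p .$$
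Then $\Delta(S)\le R+\sum_jW_j$.

**Lemma B.2.** *There is $C_0=C_0(k)$ with the following property. Given a marked state, $L\ge2$, a Borel map $\iota:U\to\{1,\dots,k\}$ and $\epsilon>0$, there are a smooth move and a new marking such that $\|e'-e\|_\infty<\epsilon$ and*
$$W_j'\le\frac{C_0}{L}\,\mathbb E\big[L^{p\,\mathbb 1\{\iota(u)=j\}}\,V|\nabla e_j|^p\big]+\epsilon,\qquad R'\le C_0R+\epsilon,$$
$$\|De'-De\|_p^p\le C_0L^p\,\mathbb E\,V|\nabla e_{\iota(u)}|^p+\epsilon .$$
*If $B=U\times I$, then also $\mathbb P(|v-G(u')|>\epsilon)\le C_0/L$ for some continuous $G:\overline U\to I$.*

*Proof.* Fix a large integer $m$. For each $z$, cut $B_z$ into consecutive parts $B_1,\dots,B_m$ of equal measure, and cut $[0,\theta(z))$ into equal intervals $A_1,\dots,A_m$. Put $B_0=I\setminus B_z$ and $A_0=[\theta(z),1)$. Call $(t,z,v)$ *matched* if $(t,v)\in A_a\times B_a$ for some $a$. Omitting parts of measure zero, define the kernel
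$$\rho=\frac1L+\Big(1-\frac1L\Big)\sum_{a=0}^m\frac{\mathbb 1_{A_a}(t)\mathbb 1_{B_a}(v)}{|B_a|}.$$
Apply Lemma B.1. Mark the points for which $(t^n,u^n,v)$ is unmatched. For fixed $s$ this is a Borel condition on $(u^n,v^n)$. Let $\kappa'=\iota$ where $t^n<\theta$, and $\kappa'=\kappa$ elsewhere.

By (d), the new marked fraction is $\theta^*(t^n,u^n)+o(1)$ in probability, where $\theta^*=(1-|A_a|)/L$ on $A_a$. By (b) and (F1), we may replace $u^n$ by $u$ in all these Borel functions. Every factor multiplying $|\nabla e_j|^p$ is bounded. So by (b) and (c), the limits of the phase averages can be computed in the model where $t$ has density $\rho(\cdot,u,v)$ given $X$.

In this model a marked point is unmatched with probability at most $1/L$. An unmarked point is unmatched exactly when $t<\theta$, which has probability $\theta/L$. Also $\theta^*\le1/L$ for $t<\theta$, and $\theta^*=\theta/L$ otherwise. Therefore
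$$\mathbb E[V'\mid X]\le3V/L .$$
Together with $1/\rho\le L$, this bounds $W_j'$.

For a match with $a=0$ we have $1-\theta\le1/\rho\le1$. Hence $\mathbb E[|1/\rho-1|^p\mid X]$ is at most $\theta+L^{p-1}\theta\le L^p\theta$ at unmarked points, and at most $L^p$ at marked points. This bounds $\|De'-De\|_p^p$.

Matches with $a=0$ contribute at most $R$ to $R'$. Matches with $a\ge1$ have $\rho\ge m/2$ and contribute at most $(2/m)^p\|De\|_p^p$. Finally, if $B=U\times I$, every match has $|v-t|\le1/m$.

Take $m$ large and then $n$ large. By Markov's inequality, there is a phase at which each of these $k+3$ nonnegative quantities is at most $k+4$ times its average. For that phase $t^n$ is a Borel function of $u^n$, and Lusin's theorem gives $G$. ∎

### B.3 Combining the steps

Put $\Lambda_0=\eta\|De\|_p^p+\eta^{-p}\Delta(S)>0$. Start with $B=U\times I$, so that $V=2$ and $R=0$. Apply Lemma B.2 with $L=1/\eta$ and with $\iota$ nearly attaining $\Delta(S)$. Both $\sum_jW_j'$ and $\|De'-De\|_p^p$ are at most $C\Lambda_0$, and we obtain $G$.

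Since $p<k$, we can fix $L=L(k,p)\ge2$ with $C_0^kL^{p-k}\le1/4$. Apply Lemma B.2 repeatedly with this $L$ and with constant $\iota$, running cyclically through $1,\dots,k$. Apart from the additive errors, one cycle multiplies each $W_j$ by at most $1/4$.

With small enough errors, $\sum_jW_j\le C2^{-n}\Lambda_0$ after $n$ cycles, and the next cycle changes $De$ by at most $C(2^{-n}\Lambda_0)^{1/p}$ in norm. These changes sum to at most $C\Lambda_0^{1/p}$.

Stop when $C2^{-n}\Lambda_0<\delta/2$. The number of steps is known in advance, so the errors can be chosen to make the final $R$ smaller than $\delta/2$. Then $\Delta(S')<\delta$. The total displacement is arbitrarily small, so the estimate involving the uniformly continuous function $G$ persists. The Hölder statement follows at each step from Lemma B.1(a), by interpolation between the uniform and Lipschitz norms. ∎

## C Proof of Theorem 3.1

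Let $p<k$. Start from the Lipschitz state $S^0=Q^{-1}$, whose encoder is $e^0(x)=(x_1,\dots,x_k)$. At step $j\ge1$ apply Proposition 4.3 with $\eta_j=2^{-j}$ and $\delta_j\le\eta_{j+1}^{p+1}$, using the labels in cyclic order. Then
$$\|De^j-De^{j-1}\|_p\le C2^{-j/p}\big(1+\|De^{j-1}\|_p\big).$$
So $De^j$ is Cauchy in $L^p(\mu)$ and $\|De^j\|_p\le C$.

Require also that $e^j-e^{j-1}$ have norm below $\varepsilon2^{-j-1}$ in $C^{0,j/(j+1)}$. The limit $e=Q(u)$ then belongs to $\mathcal E_p$, has the stated regularity and bounds, and satisfies $e(X)\sim\nu$.

It remains to arrange that $X$ is a function of $u$. Consider a round of $d-k$ steps starting from $S^j=(u^j,w^j)$. Since $X$ is a Borel function of $S^j$, there is a uniformly continuous $\Gamma$ with $\mathbb P(X\ne\Gamma(S^j))\le2^{-j}$. Each label $w^j_l$ is unchanged until its turn, when Proposition 4.3 supplies a function $G_l$ that predicts it. If the $\delta$'s of this round and all later ones are small enough, then
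$$\mathbb P\big(|X-\Gamma(u,G_1(u),\dots,G_{d-k}(u))|>2^{-j}\big)\le C2^{-j}.$$
Each $\delta_j$ is subject to finitely many restrictions, all known when it is chosen. Thus $X$ is a limit in probability of Borel functions of $u$. Hence $X=g(e(X))$ almost surely for some Borel $g$. ∎

## D Proof of Proposition 4.4

In this section $e=u$, $r=\lceil k/2\rceil$ and $p<r$. Let $\beta(t)\propto t^{r-1}(1-t)^{k-r}$ be the density of the $r$-th smallest of $k$ independent uniform variables, and let $F$ be its distribution function. Since $p<r\le k-r+1$,
$$\int_0^1\big(t(1-t)\big)^{-p}\beta(t)\,dt<\infty.\tag{D.1}$$
For $0<\eta\le1/4$, put $J=[\eta,1-\eta]$ and $\hat v=|[0,v]\setminus J|$. Thus $\hat v$ is the label with $J$ collapsed to a point.

### D.1 A family of maps of the square

**Lemma D.1.** *Let $0<\delta\le\eta/6$. For all $s=(s_0,s_1)\in I^2$ with $|s_0-s_1|$ small enough, there are homeomorphisms $\phi_s:(t,v)\mapsto(t',v')$ of $I^2$ that preserve $\beta(t)\,dt\,dv$ and have the following properties.*

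(a) *$\phi_s(t,v)$ is Lipschitz in $(t,v,s)$, and $\phi_{(1,1)}=\mathrm{id}$.*

(b) *For $j=0,1$, the map $\phi_s^{-1}$ sends $\{j\}\times I$ into itself, and its restriction to this side depends only on $s_j$.*

(c) *For $s=0$, the value $\hat v$ is within $2\delta$ of a continuous function of $t'$, and $0\le\partial_tt'\le C$.*

(d) *For $s=0$, as $\eta\to0$, we have $t'-t\to0$ uniformly and $\partial_tt'\to1$ in measure. Both hold uniformly in $\delta$ and $v\in J$.*

*Proof.* **Construction.** Let $\lambda(0)=0$, with $\lambda'=1$ off $J$ and $\lambda'=\delta/4$ on $J$. Put
$$\Lambda(t)=\lambda\big((1-\tfrac\delta4)F(t)+\tfrac\delta4t\big),\qquad D_s=\{(t,v)\in I^2:\ -\delta-s_0\le\Lambda(t)-\lambda(v)\le\delta+s_1\}.$$
Both $\lambda$ and $\Lambda$ are increasing bi-Lipschitz maps onto $[0,\lambda(1)]$. So all horizontal and vertical sections of $D_s$ are intervals, with Lipschitz endpoints and with lengths bounded below.

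Write $[a,b]$ for the section at height $v$, and let $m_s(v)=F(b)-F(a)$. Define
$$f_s(t,v)=\frac{1-t}{m_{(s_0,s_0)}(v)}+\frac{t}{m_{(s_1,s_1)}(v)}+\alpha_s(v)\,t(1-t),$$
with $\alpha_s(v)$ chosen so that $\int_a^bf_s\beta\,dt=1$. The function $\alpha$ is Lipschitz and vanishes when $s_0=s_1$. So $f_s\ge1/2$ when $|s_0-s_1|$ is small.

Let $h(t)=\int f_s\mathbb 1_{D_s}\,dv$, which is positive and Lipschitz in $(t,s)$. For $(t^*,v)\in D_s$, define $t,t',v'$ by
$$F(t)=\int_a^{t^*}f_s(\cdot,v)\beta,\qquad F(t')=\int_0^{t^*}h\beta,\qquad v'=\frac1{h(t^*)}\int_0^v(f_s\mathbb 1_{D_s})(t^*,\cdot).$$
The maps $(t^*,v)\mapsto(t,v)$ and $(t^*,v)\mapsto(t',v')$ are homeomorphisms from $D_s$ onto $I^2$. Both push the density $f_s\beta$ on $D_s$ to $\beta(t)\,dt\,dv$. Let $\phi_s$ be the second composed with the inverse of the first.

For $s=(1,1)$ we have $D_s=I^2$ and $f_s=1$, so $\phi_s=\mathrm{id}$. If $t'=j\in\{0,1\}$, then $t^*=t=j$. Both $f_s(j,\cdot)$ and the section of $D_s$ over $j$ depend only on $s_j$. This proves (b).

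**Lipschitz bound.** In this paragraph constants may depend on $\eta$ and $\delta$. Differentiating the first relation, with $df_s$ the differential in $(v,s)$, gives
$$(f_s\beta)(t^*)\,dt^*=\beta(t)\,dt+(f_s\beta)(a)\,da-\int_a^{t^*}(df_s)\beta .$$
Suppose that $t^*\le1/2$. Then $F(t)\lesssim F(t^*)$, so $t\lesssim t^*$. Therefore $\beta(t)$, $\beta(a)$ and $\int_a^{t^*}\beta$ are all $\lesssim\beta(t^*)$, and $t^*$ has bounded derivatives. For $t^*>1/2$, argue from the endpoint $b$.

Similarly $t'\asymp t^*$ and $1-t'\asymp1-t^*$. Differentiating the second relation from the nearer endpoint shows that $t'$ is Lipschitz in $(t^*,s)$. The function $v'$ is Lipschitz in $(t^*,v,s)$. This proves (a).

**Estimates at $s=0$.** Now $f_0=1/m(v)$. We have $|\hat v-\Lambda(t^*)|\le5\delta/4$, and $t^*$ is a continuous function of $t'$. This is the first part of (c).

Write $\tau,\tau^*,\tau'$ for the images of $t,t^*,t'$ under $F$. Then
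$$\tau^*=F(a)+m\tau,\qquad\frac{d\tau'}{d\tau^*}=h,\qquad\partial_tt'=mh\,\frac{\beta(t)}{\beta(t')}.\tag{D.2}$$
The set $D_0$ contains $\{|\lambda(\tau^*)-\lambda(v)|\le3\delta/4\}$ and is contained in $\{|\lambda(\tau^*)-\lambda(v)|\le5\delta/4\}$. In particular, it contains all points with $\tau^*,v\in J$. We obtain three bounds.

- Always $m\ge3\delta/4$, and $m\ge|J|$ for $v\in J$. Hence $h\le1+(5\delta/2)/(3\delta/4)<5$.
- If $\tau^*\in J$, then $h\ge|J|\ge1/2$.
- If $\operatorname{dist}(\tau^*,J)\ge3\delta$, the labels within $3\delta/4$ of $\tau^*$ have $m\le5\delta/2$. Hence $h\ge3/10$.

The two intervals not covered by the lower bounds adjoin $J$ and have length $3\delta\le\eta/2$. Integrating gives $\tau'\ge\tau^*/7\ge m\tau/7$, and likewise $1-\tau'\ge m(1-\tau)/7$. Since
$$\beta(t)\asymp\min\{\tau^{1-1/r},\ (1-\tau)^{1-1/(k-r+1)}\}$$
with constants depending only on $k$, we get $m\beta(t)\le C\beta(t')$. By (D.2), this completes (c).

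For $v\in J$, the increasing map $\tau\mapsto\tau'$ from $I$ into $I$ has derivative at least $|J|^2$ on a set of measure at least $|J|$. Hence
$$\int_0^1|\partial_\tau\tau'-1|\,d\tau\le2(1-|J|^3)\le12\eta,\qquad|\tau'-\tau|\le6\eta .$$
Together with (D.2), this gives (d). ∎

### D.2 The median exchange

**Lemma D.2.** *There is a bounded function $\sigma$, depending only on $k$ and $p$, with $\sigma(\eta)\to0$ as $\eta\to0$, such that the following holds. For every state, label $v$, compact $K\subset U$ and $\delta>0$, there is a move such that $\|u'-u\|_\infty<\delta$, the code $u'$ resolves $\hat v$ within $5\delta$ on $K$, and*
$$\|Du'-Du\|_p\le\sigma(\eta)\|Du\|_p+C\|\mathbb 1_{\{u\in K,\,v\notin J\}}Du\|_p+\delta .$$

*Proof.* We may assume that $\delta\le\eta/6$.

**Segments.** For $y\in\mathbb R^k$, put $\bar y_i=\operatorname{dist}(y_i,2\mathbb Z)$, and let $t=t(y)$ be the $r$-th smallest of these numbers. When $0<t<1$, define points $y^0,y^1$ in the same closed unit lattice cube as $y$ by
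$$\overline{y^0_i}=\frac{(\bar y_i-t)_+}{1-t},\qquad\overline{y^1_i}=\min\{\bar y_i/t,1\}.$$
The definitions agree on common faces of cubes. They are locally Lipschitz, and
$$y=(1-t)y^0+ty^1,\qquad|Dy^0|+|Dy^1|\le\frac{C}{t(1-t)} .$$
Along the open segment from $y^0$ to $y^1$, the endpoints stay fixed and $t(\cdot)$ is the affine parameter.

If $y$ is uniform on a lattice cube, then $t$ has density $\beta$ and is independent of $(y^0,y^1)$. Indeed, given $t$ and the sets of indices below and above it, the rescaled coordinates are independent and uniform.

**The move.** Take a compact neighborhood $K'\subset U$ of $K$. Take a smooth $\zeta:\mathbb R^k\to I$ that vanishes near $K$, with $1-\zeta$ supported in the interior of $K'$. For a large $N$ and a shift $\xi\in[0,2]^k$, set
$$y=Nz+\xi,\qquad s_j=\zeta\big((y^j-\xi)/N\big),\qquad(t',v')=\phi_s(t(y),v),$$
$$\Phi(z,v)=\big(z+N^{-1}(t'-t)(y^1-y^0),\ v'\big).$$
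We have $|s_0-s_1|=O(1/N)$, so $\phi_s$ is defined. The parameter $s$ is constant on each segment. By the independence above, $\Phi$ preserves measure. It is the identity outside $K'\times I$, and it moves $z$ by $O(1/N)$.

**Continuity of the inverse.** The left inverse $\Psi$ is given on $\{0<t(y')<1\}$ by the same formula with $\phi_s^{-1}$. By compactness, $\phi_s^{-1}$ is jointly continuous in its argument and $s$.

Suppose that $(y',v')\to(y_*,v_*)$ with $t(y_*)=0$. Then $y^0\to y_*$, so $s_0$ converges. By Lemma D.1(b), the old parameter $t$ tends to $0$ and the old label converges, whatever $s_1$ does. The old point $y$ therefore tends to $y_*$. The case $t(y_*)=1$ is symmetric. So $\Psi$ extends continuously.

**Sobolev regularity.** Take $\xi$ uniform and independent of $X$. Then $Nu+\xi$ modulo $2$ is uniform and independent of $X$. We have $|D\Phi|\lesssim1/(t(1-t))$, with a constant independent of $\xi$. By (D.1), for almost every $\xi$,
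$$\mathbb 1_{\{u\in K'\}}\frac{|Du|+|\nabla v|}{t(1-t)}\in L^p(\mu).$$
Multiply $\Phi-\mathrm{id}$ by a Lipschitz cutoff that vanishes for $t(1-t)\le\epsilon$ and equals one for $t(1-t)\ge2\epsilon$. The resulting maps are Lipschitz and obey the same gradient bound, uniformly in $\epsilon$. Compose them with $(u,v)$ and let $\epsilon\to0$. Dominated convergence shows that $\Phi$ produces a state.

**Cost.** Near $K$ we have $s=0$, so Lemma D.1(c) gives the resolution claim. On $\{u\in K\}$,
$$|Du'-Du|\le C\Big(\frac{|t'-t|}{t(1-t)}+|\partial_tt'-1|\Big)|Du|+O(N^{-1})|\nabla v| .$$
For fixed $v$, the $L^p(\beta)$ norm of the bracket is at most $C$, by (D.1) and Lemma D.1(c). For $v\in J$ it tends to zero with $\eta$, uniformly in $v$ and $\delta$, by Lemma D.1(d). This defines $\sigma$.

On $\{u\in K'\setminus K\}$, once $N\ge\operatorname{Lip}(\zeta)$, Lemma D.1(a) gives
$$|Du'-Du|\le C_{\eta,\delta}\,\frac{|Du|+N^{-1}|\nabla v|}{t(1-t)} .$$
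The constant does not depend on $K'$. Choose $K'$ so that $\|\mathbb 1_{\{u\in K'\setminus K\}}Du\|_p$ is small, and then choose $N$ large. Averaging over $\xi$ and selecting a good shift proves the estimate. ∎

### D.3 Resolving the whole label

**Lemma D.3.** *For every state, label $v$, index $i$, compact $K\subset U$, $0<\eta\le1/4$ and $\delta>0$, there is a move such that $\|u'-u\|_\infty<\delta$, the code $u'$ resolves $v$ within $\delta$ on $K$, and*
$$\|Du'-Du\|_p\le C\eta^{-1}\|\mathbb 1_{\{u\in K\}}\nabla u_i\|_p+\sigma_1(\eta)\|Du\|_p+\delta,$$
*where $\sigma_1(\eta)=\sigma(\eta)+C\eta^{1/p}$.*

*Proof.* Let $\varphi$ be a smooth even probability density supported in $[-\epsilon,\epsilon]$, with $\epsilon$ small. Put $\bar t=\operatorname{dist}(2t,2\mathbb Z)$ and
$$\rho_*(t,v)=\sum_{j\in\mathbb Z}\big(\varphi(v-2t+2j)+\varphi(v+2t+2j)\big),\qquad\rho_0=\eta+(1-\eta)\rho_* .$$
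Both marginals of $\rho_*$ are uniform, and $\rho_*$ vanishes unless $|v-\bar t|\le\epsilon$.

Use the explicit construction of Lemma B.1 with $\iota=i$ and the kernel $1+\chi(z)(\rho_0-1)$. Here $\chi$ equals one near $K$ and is supported in a small neighborhood of $K$. Call the result $(u^1,v^1)$. On $\{u^1\in K\}$ we have exactly $v^1=\int_0^v\rho_0(t,\cdot)$.

If $v<\bar t-\epsilon$, then $v^1<\eta$. If $v>\bar t+\epsilon$, then $v^1>1-\eta$. So $v=\psi(u^1,v^1)$, where $\psi$ is uniformly continuous and has oscillation at most $2\epsilon$ on $\{z\}\times J$ for each $z\in K$.

Fix $v\in[2\epsilon,1-2\epsilon]$ and draw $t$ from $\rho_0(\cdot,v)$. With probability $1-\eta$ it comes from $\rho_*$. In that case $v-\bar t$ has density $\varphi$, so $\int_0^v\rho_*(t,\cdot)$ is uniform on $I$. The law of $\int_0^v\rho_0(t,\cdot)$ therefore dominates Lebesgue measure on $[\eta v,\eta v+1-\eta]\supset J$. It gives mass at most $2\eta$ to the complement of $J$.

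The labels outside $[2\epsilon,1-2\epsilon]$ carry arbitrarily little energy when $\epsilon$ is small. So Lemma B.1(b), (c) and Markov's inequality give a phase for which, up to arbitrarily small errors,
$$\|Du^1-Du\|_p\le C\eta^{-1}\|\mathbb 1_{\{u\in K\}}\nabla u_i\|_p,\qquad\|\mathbb 1_{\{u^1\in K,\,v^1\notin J\}}Du\|_p\le C\eta^{1/p}\|Du\|_p .$$

Now apply Lemma D.2 to $(u^1,v^1)$ with a much smaller tolerance. The triangle inequality gives the energy bound. If two values of $v^1$ have collapsed values within $\delta'$, then either they are within $\delta'$ of each other, or both are within $\delta'$ of $J$. By the properties of $\psi$, the new code resolves $v$ within $3\epsilon\le\delta$ on $K$. ∎

### D.4 Combining the directions

Since $\Delta(S)<\Delta_0$, there is a map $\kappa$, constant on the cells of a finite grid, with $\|\nabla u_{\kappa(u)}\|_p<a_0:=\Delta_0^{1/p}$. Let $K_i=K\cap\overline{\{\kappa=i\}}$. These sets cover $K$, and $\kappa=i$ almost everywhere on $K_i$.

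For $i=1,\dots,k$, apply Lemma D.3 on $K_i$ with index $i$ and $\eta=\sqrt{a_{i-1}}$. Here $a_{i-1}$ is a bound for the current value of $\|\nabla u_{\kappa(u)}\|_p$. While $\|Du\|_p\le M+1$, step $i$ changes $Du$ in norm by at most
$$b_i=C\sqrt{a_{i-1}}+(M+1)\,\sigma_1(\sqrt{a_{i-1}}).$$
If the displacement is small enough, (F1) lets us take $a_i=2a_{i-1}+b_i$.

Finish with Proposition 4.3, using $\eta=\sqrt{a_k}$, to bring the defect below $\delta$. All the $a_i$ and $b_i$, and the cost of this last move, tend to zero with $\Delta_0$, independently of $K$ and $\delta$. For small $\Delta_0$, every choice of $\eta$ is therefore admissible and the total change in $Du$ is below $\min\{\varepsilon,1\}$.

At each step the original label is a uniformly continuous function of the current code and label. By (F3), step $i$ can be made to resolve it within $\delta$ on $K_i$. By (F2), the later steps can be made to preserve this. ∎

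## E Proof of Theorem 3.2

Let $p<\lceil k/2\rceil$. Moves do not act near $\partial U$, so we first need a state that loses no information there.

**Initial state.** Rescale the cubes to be centered, and let $\|\cdot\|$ be the maximum norm. Put $c=d-k$ and write $x=(x',x'')\in[-1,1]^k\times[-1,1]^c$. Define
$$y=\frac{x'}{1+\|x''\|},\qquad\ell(y)=\min\{1,\|y\|^{-1}-1\},\qquad\Pi(a)=\int_0^a(1+t)^kt^{c-1}\,dt .$$
Let $\varrho(a)=\mathbb P(\|y\|\le a)^{1/k}$, and set
$$u=\varrho(\|y\|)\frac{y}{\|y\|},\qquad w=\Big(\frac{\Pi(\|x''\|)}{\Pi(\ell(y))}\Big)^{1/c}\frac{x''}{\|x''\|}.$$
The density of $(y,x'')$ is proportional to $(1+\|x''\|)^k$ on $\{\|x''\|\le\ell(y)\}$. It depends only on the two norms, and the formulas make $(u,w)$ uniform.

The function $\varrho$ is an increasing homeomorphism of $I$ with $a\le\varrho(a)\le2a$ and $\varrho'\le2^k$. So $u$ is Lipschitz with a constant depending only on $k$. The map $w$ has bounded gradient wherever $\|u\|$ stays away from one. Thus $(u,w)$ is a state. Solving for $y$, $x''$ and $x'$ in turn, and returning to unit cubes, gives the following property.

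> (∗) Almost surely $X=\Gamma(u,w)$, where $\Gamma$ is continuous on $\overline U\times I^{d-k}$ and $\Gamma(z,\cdot)$ is constant for each $z\in\partial U$.

Every move preserves (∗), because its inverse $\Psi$ is continuous and equals the identity near $\partial U$.

**Iteration.** Apply Proposition 4.3 once with $\eta=1/2$. This gives $\|Du\|_p\le M-1$, with $M$ depending only on $k$ and $p$, and an arbitrarily small defect.

Then apply Proposition 4.4 with $\varepsilon=2^{-j}$ at step $j\ge1$, using the labels in cyclic order. Each step can leave a defect below the threshold needed by the next. With summable displacements, the codes converge in $L^\infty$ and in $W^{1,p}$. Their limit $e$ satisfies $e(X)\sim\nu$ and $\|De\|_p\le M$.

At the start of the $n$-th round of $d-k$ steps, (∗) provides a compact $K\subset U$ such that the current code resolves $X$ within $1/n$ on the closure of $U\setminus K$. Use this $K$ throughout the round. By (∗), (F2) and (F3), small enough tolerances make the code at the end of the round resolve $X$ within $1/n$ on all of $\overline U$. By (F2), the later displacements can be chosen so small that $e$ does so too.

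The support of the law of $(e(X),X)$ is compact and projects onto $\overline U$. Each of its fibers has diameter at most $1/n$ for every $n$. It is therefore the graph of a continuous map $g$ on $\overline U$, and $g(e(X))=X$ almost surely. ∎

## F Proof of Theorem 3.3

Let $(g_n,e_n)$ be $p$-stable, with $g_n\to g$ in probability. The laws of $e_n(X)$ converge to $\nu$, so they are tight. Poincaré's inequality then bounds $e_n$ in $W^{1,p}_{\rm loc}(\Omega)$. Since $p>1$, weak compactness and Rellich's theorem give a subsequence converging in probability to some $e\in\mathcal E_p$.

Both joint laws converge weakly along this subsequence, so $\mathcal L(g,e)=0$. If $g_n\to g$ uniformly, then $g$ is continuous. Theorems 3.1 and 3.2 give the two necessary conditions.

Conversely, let $(g,e)$ be an exact solution from either theorem. Restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $W^{1,p}(\gamma^{\otimes d})$. Composing with $T$ and extending, we approximate $e$ in $W^{1,p}(\mu)$ by bounded Lipschitz maps on $\mathbb R^d$. Cutting off, mollifying and interpolating on a fine triangulation then gives continuous piecewise affine maps $e_n\to e$ in $W^{1,p}(\mu)$, each with finitely many pieces.

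Likewise $g$ is a limit of such maps $g_n$ in probability, and uniformly on the cube when it is continuous. Every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al., 2018). The energies $\|De_n\|_p$ are bounded, and $\mathcal L(g_n,e_n)\to\mathcal L(g,e)=0$. ∎
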